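# Removing the Randomness from Distributionally Robust Least Squares Problems with Row-wise Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when every distributionally robust least squares problem on a given sample space is an ordinary robust least squares problem with scenarios in a second given set. We consider $m$ equations in $n<m$ unknowns, and sets defined by convex monotone bounds on the squared Euclidean norms of the rows of the error. We show that such a representation exists for all data exactly when the squared errors of any $n$ equations can be transferred to the other equations. We also show that: (1) a common bound on the rows must be multiplied by exactly $\sqrt{m/(m-n)}$ in the worst case; (2) a semidefinite program approximates within this factor the smallest row bound of a scenario replacing a given distribution, while any constant factor below $\sqrt\theta$ is NP-hard to achieve on instances with $m/(m-n)\le\theta$; (3) for Kantorovich distances of order at least two from a finitely supported measure with more than $n$ atoms, a transport plan can be replaced by a map with the same second moments, at a cost given by a sharp constant.

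## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, where $m>n\ge1$. When the data $C=[A,b]$ carry an error $\Xi=[\xi_A,\xi_b]$, the squared residual at $x$ is

$$\phi(x,\Xi):=\|(A+\xi_A)x-(b+\xi_b)\|^2. \tag{1.1}$$

The robust least squares (RLS) problem guards against a set $\mathscr U$ of error scenarios:

$$\min_x\ \sup_{X\in\mathscr U}\ \phi(x,X). \tag{1.2}$$

El Ghaoui and Lebret [5] solve it when $\mathscr U$ is a Frobenius ball. To obtain less pessimistic estimates, Mehrotra and Zhang [11] use the ball as a sample space and introduce the distributionally robust least squares (DRLS) problem

$$\min_x\ \sup_{P\in\mathscr P}\ \mathbb E_P[\phi(x,\Xi)]. \tag{1.3}$$

They describe the ambiguity set $\mathscr P$ by moments, by bounds on the measure, or by a Kantorovich distance.

Taking point masses shows that (1.2) is a special case of (1.3). We ask the converse question. Given $\mathscr P$, is there a set $\mathscr U$ such that

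$$\sup_{P\in\mathscr P}\mathbb E_P[\phi(x,\Xi)]=\sup_{X\in\mathscr U}\phi(x,X)\quad\text{for all }x\in\mathbb R^n\,? \tag{1.4}$$

If scenarios of any size are allowed, the answer is yes, because every positive semidefinite matrix of order $n+1$ has the form $(C+X)^T(C+X)$. The issue is whether the scenarios can obey the same bounds as the random errors and, if not, how far these bounds must be relaxed.

Each row of $C$ usually comes from one measurement, so we consider bounds on the rows $\Xi_i$ of the error. Let

$$t(\Xi):=(\|\Xi_1\|^2,\dots,\|\Xi_m\|^2),\qquad \mathscr S(D):=\{\Xi:\ t(\Xi)\in D\}. \tag{1.5}$$

Here $D\subset\mathbb R^m_+$ is a *budget set*: it is nonempty, compact and convex, and $0\le s'\le s\in D$ implies $s'\in D$. A simplex gives the Frobenius ball, and a box gives a separate bound for each equation.

For the Frobenius ball the answer follows from known facts. The matrices $(C+X)^T(C+X)$ then form a ball in the Bures distance, which is convex; see Olkin and Pukelsheim [13] and Bhatia et al. [2]. Nietert and Kuhn [12] use this geometry in robust regression. Dvoretzky et al. [4] remove randomization when the underlying measure has no atoms, which excludes a finite set of equations. For separate row bounds, the Shapley–Folkman lemma [15] makes all but $(n+1)(n+2)/2$ rows deterministic and leaves the others random. Gao and Kleywegt [6] and Yue et al. [16] obtain worst-case distributions in a Kantorovich ball with at most one additional atom. Pydi and Jog [14] identify the ball of order infinity with pointwise perturbations. These three results concern the supremum of one loss over the whole ball, whereas $\mathscr P$ in (1.4) is arbitrary. To our knowledge, (1.4) has not been studied under row-wise bounds.

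Section 2 characterizes the pairs of budget sets $D,D'$ for which every DRLS problem on $\mathscr S(D)$ is an RLS problem in $\mathscr S(D')$. For a common row bound, the required enlargement is $\sqrt{m/(m-n)}$, the degrees-of-freedom correction familiar from regression. Section 3 shows that the same factor is the threshold for efficient approximation. Section 4 treats Kantorovich distances. The known theorems that we use are stated in the Appendix.

## 2 DRLS with Bounds on the Rows of the Error

We first show how the randomness can be absorbed by $n+1$ chosen equations. We then use a fixed point argument to spread it over all the equations.

### 2.1 Equivalent Scenarios

Let $P$ have finite second moments, and define

$$M:=\mathbb E_P[\Xi],\qquad W:=\mathbb E_P[\Xi^T\Xi],\qquad G:=\mathbb E_P[(C+\Xi)^T(C+\Xi)].$$

For $X\in\mathbb R^{m\times(n+1)}$, write $C\bullet X:=\operatorname{tr}(C^TX)$ and

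$$V(X):=G-(C+X)^T(C+X),\qquad R(X):=C^T(X-M)+(X-M)^TC.$$

With $z=(x,-1)$ we have $\mathbb E_P[\phi(x,\Xi)]-\phi(x,X)=z^TV(X)z$. We call $X$ an *equivalent scenario* for $P$ if this difference vanishes for all $x$, that is, if $V(X)=0$. Expanding $G$ gives

$$X^TX+V(X)+R(X)=W. \tag{2.1}$$

Define

$$\mathcal K:=\{X:\ V(X)\succeq0,\ R(X)\succeq0\}. \tag{2.2}$$

This set is convex, since $V$ is concave in the semidefinite order and $R$ is affine. It contains $M$, since $W\succeq M^TM$. By (2.1), every $X\in\mathcal K$ satisfies $X^TX\preceq W$, so $\mathcal K$ is compact.

The following assumption simplifies the arguments. Lemma 2 removes it from all existence statements.

**Assumption 1** *Any $n+1$ rows of $C$ are linearly independent.*

**Lemma 1** *Let Assumption 1 hold, let $X\in\mathcal K$ satisfy $V(X)\ne0$, and let $T$ be any set of $n+1$ row indices. Then there is an equivalent scenario $X'\in\mathcal K$ that agrees with $X$ outside the rows in $T$ and satisfies $C\bullet X'>C\bullet X$.*

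**Proof** Let $C_T$ and $Y$ consist of the rows of $C$ and $C+X$ indexed by $T$. Put $B=C_T^{-1}$. By Theorem 5 in the Appendix with $H=-BY$, there is a symmetric $\Pi\succeq0$ such that

$$Y^TB^T\Pi+\Pi BY+\Pi BB^T\Pi=V(X). \tag{2.3}$$

Since $V(X)\neq0$, we have $\Pi\ne0$. Obtain $X'$ by adding $B^T\Pi$ to the rows of $X$ in $T$. The left side of (2.3) equals $(Y+B^T\Pi)^T(Y+B^T\Pi)-Y^TY$, so $V(X')=0$. Also, $C^T(X'-X)=C_T^TB^T\Pi=\Pi$. Therefore $R(X')=R(X)+2\Pi\succeq0$ and $C\bullet(X'-X)=\operatorname{tr}\Pi>0$. ∎

**Lemma 2** *Fix $P$ and a closed set $\mathcal C$ of matrices. Suppose that, for every $C$ satisfying Assumption 1, there is an equivalent scenario $X\in\mathcal C$ with $X^TX\preceq W$. Then the same holds for every $C$.*

**Proof** Choose $C^k\to C$ satisfying Assumption 1. The corresponding scenarios are bounded, because $W$ does not depend on the data. Since $V(X)$ is jointly continuous in $C$ and $X$, any limit point has the required properties. ∎

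### 2.2 The Transfer Condition

Let $s\in\mathbb R_+^m$ and $J\subset\{1,\dots,m\}$. A *transfer of $s$ out of $J$* is a vector $s'$ with

$$s'_i=0\ \ (i\in J),\qquad s'_i\ge s_i\ \ (i\notin J),\qquad \mathbf 1^Ts'=\mathbf 1^Ts. \tag{2.4}$$

Let $h_D(w):=\max_{s\in D}w^Ts$. For a budget set, $h_D$ is nondecreasing and $h_D(w)=h_D(w_+)$, where $w_+$ is the positive part of $w$. Hence a vector $s\ge0$ lies in $D$ if and only if $w^Ts\le h_D(w)$ for all $w\ge0$.

For $w\ge0$, let $\tau(w)$ be its $(n+1)$st smallest entry, and put $\bar w_i:=\max\{w_i,\tau(w)\}$. Our main result is as follows.

**Theorem 1** *Let $m>n\ge1$, and let $D,D'$ be budget sets. The following statements are equivalent.*

*(a) For every $C$ and every nonempty set $\mathscr P$ of probability measures on $\mathscr S(D)$, there is a set $\mathscr U\subset\mathscr S(D')$ satisfying (1.4).*

*(b) For every $C$ and every $P$ with $\mathbb E_P[t(\Xi)]\in D$, there is an equivalent scenario $X\in\mathscr S(D')$ with $X^TX\preceq\mathbb E_P[\Xi^T\Xi]$.*

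*(c) For every $s\in D$ and every $J$ with $|J|=n$, the set $D'$ contains a transfer of $s$ out of $J$.*

*(d) $h_D(\bar w)\le h_{D'}(w)$ for every $w\ge0$.*

**Proof** *(b) implies (a).* If $P$ is supported on $\mathscr S(D)$, then $\mathbb E_P[t(\Xi)]\in D$, because $D$ is compact and convex. Let $\mathscr U$ consist of one equivalent scenario in $\mathscr S(D')$ for each $P\in\mathscr P$.

*(a) implies (c).* Suppose that (c) fails for $s$ and $J$. After renumbering, $J=\{1,\dots,n\}$. The transfers form a compact convex set disjoint from $D'$, so there is a $w$ with $w^Ts'>h_{D'}(w)$ for every transfer $s'$.

These inequalities remain true if we replace $w$ by $w_+$, set its entries in $J$ to zero, and add a sufficiently small positive number to its other entries. After scaling, $\min_{i\notin J}w_i=1$. Moving all the mass in $J$ to an index attaining this minimum gives

$$\sum_{i\notin J}w_is_i+\sum_{i\in J}s_i>h_{D'}(w). \tag{2.5}$$

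For $L>0$, consider the data

$$A=L\begin{pmatrix}I_n\\0\end{pmatrix},\qquad b_i=0\ \ (i\in J),\qquad b_i=(w_i-1)\sqrt{s_i}\ \ (i\notin J).$$

Let $\varepsilon$ be a uniform random sign. Define $P$ by $\xi_A=0$, $(\xi_b)_i=\varepsilon\sqrt{s_i}$ for $i\in J$, and $(\xi_b)_i=\sqrt{s_i}$ for $i\notin J$. This distribution is supported on $\mathscr S(D)$.

Apply (a) with $\mathscr P=\{P\}$. Since $\mathscr S(D')$ is compact, we may replace $\mathscr U$ by its closure. By (1.4), $V(X)\succeq0$ for all $X\in\mathscr U$. Let $X=[U,y]\in\mathscr U$ attain the supremum at $x=0$. Then the last diagonal entry of $V(X)$ is zero, and so is its entire last column. This means that

$$(A+U)^T(b+y)=0,\qquad 2b^Ty+\|y\|^2=2\sum_{i\notin J}(w_i-1)s_i+\mathbf 1^Ts. \tag{2.6}$$

The first equation reads $Ly_J=-U^T(b+y)$, and its right side is bounded independently of $L$. Let $L\to\infty$ and take a limit point of $y$. It satisfies $y_J=0$, $(y_1^2,\dots,y_m^2)\in D'$, and the second equation of (2.6). For $i\notin J$ we have $2b_iy_i\le(w_i-1)(s_i+y_i^2)$. Substitution gives

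$$\sum_{i\notin J}w_is_i+\sum_{i\in J}s_i\le\sum_{i\notin J}w_iy_i^2\le h_{D'}(w),$$

which contradicts (2.5).

*(c) implies (d).* Let $J$ index $n$ smallest entries of $w$. Then $\bar w_i=\tau(w)$ on $J$, and $\bar w_i=w_i\ge\tau(w)$ outside $J$. If $s\in D$ and $s'\in D'$ is a transfer of $s$ out of $J$, then

$$\bar w^Ts=\sum_{i\notin J}w_is_i+\tau(w)\sum_{i\notin J}(s_i'-s_i)\le w^Ts'\le h_{D'}(w).$$

*(d) implies (b).* By Lemma 2 we may impose Assumption 1. Put $s=\mathbb E_P[t(\Xi)]$ and $\Sigma=\{w\ge0:\mathbf 1^Tw=1\}$. For $w\in\Sigma$, the vector

$$\nu(w):=\bar w-\tau(w)\mathbf 1$$

is nonnegative, depends continuously on $w$, and has at least $n+1$ zero entries. Fix $\delta>0$ and consider the convex problem

$$\min_{X\in\mathcal K}\ \ \nu(w)^Tt(X)-\delta\,C\bullet X. \tag{2.7}$$

Every minimizer satisfies $V(X)=0$. Otherwise Lemma 1, applied to $n+1$ rows on which $\nu(w)$ vanishes, would decrease the objective. The minimizers therefore form a convex subset of the sphere $\|C+X\|_F^2=\operatorname{tr}G$, so there is exactly one, say $X(w)$. If $w^k\to w$, every limit point of $X(w^k)$ solves (2.7). Hence $X(w)$ is continuous in $w$.

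Put $\gamma=2\|C\|_F\sqrt{\operatorname{tr}W}$, which bounds $C\bullet(X-M)$ on $\mathcal K$. Comparing $X(w)$ with $M$ in (2.7), and using $t(M)\le s$, we obtain

$$\nu(w)^Tt(X(w))\le\nu(w)^Ts+\delta\gamma.$$

We also have $\mathbf 1^Tt(X(w))\le\operatorname{tr}W=\mathbf 1^Ts$. Add $\tau(w)$ times this inequality to the previous one and apply (d):

$$w^Tt(X(w))\le\bar w^Tt(X(w))\le\bar w^Ts+\delta\gamma\le h_{D'}(w)+\delta\gamma. \tag{2.8}$$

Thus each inequality defining $D'$ is nearly satisfied by some equivalent scenario. To satisfy all of them at once, define

$$\Gamma(w):=\operatorname*{argmax}_{u\in\Sigma}\ \{u^Tt(X(w))-h_{D'}(u)\}.$$

The expression in braces is jointly continuous and is concave in $u$. Hence $\Gamma$ has nonempty convex values and a closed graph. Theorem 6 in the Appendix gives a point $w\in\Gamma(w)$. For this point, (2.8) yields

$$u^Tt(X(w))\le h_{D'}(u)+\delta\gamma\quad\text{for all }u\in\Sigma.$$

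Let $\delta\to0$ and take a limit point $X\in\mathcal K$ of these scenarios. Then $V(X)=0$, $t(X)\in D'$ and $X^TX\preceq W$. ∎

### 2.3 Particular Sample Spaces

We first give each equation its own bound.

**Corollary 1** *Let $\rho_i,r_i\ge0$. Every DRLS problem on $\{\Xi:\|\Xi_i\|\le\rho_i\text{ for all }i\}$ has a representation (1.4) with scenarios satisfying $\|X_i\|\le r_i$ for all $i$ if and only if*

$$r_i\ge\rho_i\ \text{ for all }i,\qquad \sum_{i\notin J}r_i^2\ge\sum_{i=1}^m\rho_i^2\ \text{ for all }J\text{ with }|J|=n. \tag{2.9}$$

*For $\rho_i=\rho$ and $r_i=r$, this condition is $r\ge\rho\sqrt{m/(m-n)}$.*

**Proof** Condition (c) for $s=(\rho_1^2,\dots,\rho_m^2)$ gives (2.9), since every index lies outside some $J$. Conversely, let (2.9) hold and let $0\le s_i\le\rho_i^2$. We can raise the entries outside $J$ toward $r_i^2$ until their sum is $\mathbf 1^Ts$. This gives the required transfer. ∎

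Next we determine when no enlargement is needed.

**Corollary 2** *For a budget set $D$, the set $\{(C+X)^T(C+X):X\in\mathscr S(D)\}$ is convex for every $C$ if and only if the statements of Theorem 1 hold with $D'=D$. With all parameters positive, this happens:*

1. *for a partition of the equations into groups, each with its own Frobenius bound, exactly when every group has at least $n+1$ equations;*
2. *for the bound $\sum_i\omega_i\|\Xi_i\|^2\le1$, exactly when the smallest weight occurs at least $n+1$ times;*
3. *for the bounds $\|\Xi\|_F\le\rho$ and $\max_i\|\Xi_i\|\le r$, exactly when $\rho^2\le(m-n)r^2$.*

**Proof** The set in question is compact. If it is convex, it contains $G$ for every $P$ on $\mathscr S(D)$, which gives (a). Conversely, (b) for two-point distributions gives convexity. It remains to check (c) in each case.

In case 1, if all groups have more than $n$ members, mass can be transferred within each group. Otherwise let $J$ contain a whole group and let $s$ exhaust every group's budget. The other groups cannot receive its mass.

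In case 2, if the smallest weight occurs more than $n$ times, move the mass in $J$ to an index of smallest weight outside $J$. Otherwise let $J$ contain all such indices and let $s$ spend the whole budget on one of them. Every transfer then exceeds the budget.

In case 3, a transfer exists exactly when $\mathbf 1^Ts\le(m-n)r^2$, and the largest value of $\mathbf 1^Ts$ on $D$ is $\min\{\rho^2,mr^2\}$. ∎

**Remark.** Case 1 with a single group covers every ambiguity set on the ball used in [11]. The inequality $X^TX\preceq W$ shows in addition that a column which is free of error stays free of error. Beck [1] proves convexity theorems for quadratic matrix functions whose coefficients all act on one side of $X$. They do not cover Corollary 2, where the row norms and the entries of $X^TX$ involve opposite sides.

The assumption $m>n$ is necessary. If $m\le n$, take $A=L[I_m,0]$, $b=0$, $\xi_A=0$ and $\xi_b=\varepsilon v$ with $v\ne0$. For bounded scenarios, the argument leading to (2.6) gives both $\|y\|=\|v\|$ and $y\to0$. Hence no bounded set of scenarios serves for all data.

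## 3 Complexity of Finding an Equivalent Scenario

Corollary 1 describes the worst case over all data. For given $C$ and $P$, the best row bound is

$$r^*:=\min\{\max_i\|X_i\|:\ (C+X)^T(C+X)=G\}. \tag{3.1}$$

In this section we determine how well this nonconvex problem can be approximated.

### 3.1 Semidefinite Programming Formulations

For separate row bounds, one linear conic problem can replace the fixed point argument.

**Proposition 1** *Suppose that $r_i\ge\|M_i\|$ for all $i$, and that $\sum_{i\notin J}r_i^2\ge\operatorname{tr}W$ whenever $|J|=n$. Then there is an equivalent scenario with $\|X_i\|\le r_i$ for all $i$. Under Assumption 1, every optimal solution of the following problem is such a scenario:*

$$\begin{aligned}\max_X\quad&C\bullet X\\ \text{s.t.}\quad&\begin{pmatrix}G&(C+X)^T\\C+X&I_m\end{pmatrix}\succeq0,\qquad R(X)\succeq0,\\ &\|X_i\|\le r_i\quad\text{for }i=1,\dots,m.\end{aligned} \tag{3.2}$$

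**Proof** By Lemma 2 it suffices to prove the last assertion. The first two constraints say that $X\in\mathcal K$, so the feasible set is compact and contains $M$.

Let $X$ be optimal and suppose that $V(X)\ne0$. By (2.1), $\sum_i\|X_i\|^2<\operatorname{tr}W$. Hence fewer than $m-n$ row constraints are active, and at least $n+1$ are inactive. Apply Lemma 1 to $n+1$ inactive rows. A short step from $X$ toward the resulting $X'$ is feasible and increases the objective, a contradiction. ∎

Now consider the convex relaxation

$$\begin{aligned}\lambda^*:=\min_{Z,\lambda}\quad&\lambda\\ \text{s.t.}\quad&(C+Z)^T(C+Z)\preceq G,\\ &\|Z_i\|^2\le\lambda\quad\text{for }i=1,\dots,m,\\ &\operatorname{tr}G-\|C\|_F^2-2\,C\bullet Z\le m\lambda.\end{aligned} \tag{3.3}$$

**Theorem 2** *For every $C$ and every $P$ with finite second moments,*

$$\sqrt{\lambda^*}\le r^*\le\sqrt{\frac m{m-n}}\,\sqrt{\lambda^*}.$$

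**Proof** If $Z$ is an equivalent scenario, the left side of the last constraint equals $\|Z\|_F^2$. Thus $Z$ is feasible with $\lambda=\max_i\|Z_i\|^2$, which proves the first inequality.

Let $(Z,\lambda^*)$ be optimal. Add to the first row of $Z$ a centered Gaussian vector with covariance $G-(C+Z)^T(C+Z)$. The resulting random matrix has mean $Z$ and the same matrix $G$ as $P$. Its expected squared Frobenius norm is the left side of the last constraint in (3.3). Apply Proposition 1 to its distribution with $r_i^2=m\lambda^*/(m-n)$. ∎

Schur complements turn (3.3) into a semidefinite program. Alternatively, writing $C+Z=KG^{1/2}$ turns it into the minimization of an explicit convex function over the unit ball of the spectral norm. For rational $C$ and $G$, the ellipsoid method [7] therefore computes $\lambda^*$ to additive accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

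### 3.2 Optimality of the Approximation Factor

We need a hardness result on sign vectors in subspaces. The subspace construction follows Guruswami et al. [8] and Briët et al. [3]. We prove the version required here.

**Lemma 3** *Fix $\eta\in(0,1)$. Given a proper rational subspace $\mathcal L\subset\mathbb R^N$, it is NP-hard to distinguish between the following cases:*

1. *$\mathcal L$ contains a vector in $\{-1,1\}^N$;*
2. *$\|y\|^2\le\eta N\|y\|_\infty^2$ for all $y\in\mathcal L$.*

**Proof** Take an instance from Theorem 7 in the Appendix with $\zeta=\eta^3/64$ and $\mu=\eta/8$. For $a\in\mathbb R^\ell$ and a label map $\pi$, put $\pi(a)_k=\sum_{j:\pi(j)=k}a_j$. Consider all families $(a_v)$ of vectors in $\mathbb R^\ell$ such that $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$ on every edge $e=uv$. Let $\mathcal L$ consist of the corresponding vectors

$$y_{v,\sigma}=\sigma^Ta_v,\qquad v\text{ a vertex},\quad\sigma\in\{-1,1\}^\ell.$$

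Since $\ell$ is constant, a basis can be computed in polynomial time. The subspace is proper because $y_{v,-\sigma}=-y_{v,\sigma}$. If a labeling satisfies all edges, taking $a_v$ to be the unit vector of the label of $v$ gives case 1.

Suppose that case 2 fails. Then some $y\in\mathcal L$ has $\|y\|_\infty=1$ and $\|y\|^2>\eta N$. It follows that $\|a_v\|_1\le1$ for all $v$, and that the average of $\|a_v\|^2$ exceeds $\eta$. Since $\|a_v\|^2\le\|a_v\|_\infty\le1$, at least a fraction $\eta/2$ of the vertices $u$ have a label $i_u$ with $|a_{u,i_u}|\ge\eta/2$.

Fix such a vertex and choose an edge $e=uv$ at it uniformly. Put $k=\pi_{e,u}(i_u)$. By smoothness, the sum of $|a_{u,j}|$ over the labels $j\ne i_u$ with $\pi_{e,u}(j)=k$ has expectation at most $\eta/8$. By Markov's inequality it is at most $\eta/4$ for at least half of these edges. For each such edge,

$$\sum_{j:\pi_{e,v}(j)=k}|a_{v,j}|\ge|\pi_{e,v}(a_v)_k|=|\pi_{e,u}(a_u)_k|\ge\eta/4.$$

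Label the vertices independently, giving $v$ the label $j$ with probability at least $|a_{v,j}|$. Each of the above edges is satisfied with probability at least $\eta^2/8$. The graph is regular, so the expected fraction of satisfied edges is at least $(\eta/2)(1/2)(\eta^2/8)>\zeta$. Hence case 2 holds whenever no labeling satisfies more than a fraction $\zeta$ of the edges. ∎

**Theorem 3** *Fix a rational $\theta>1$ and a number $\kappa$ with $1\le\kappa<\sqrt\theta$. On instances with $m/(m-n)\le\theta$, it is NP-hard to distinguish $r^*\le1$ from $r^*>\kappa$. This holds even when $b=0$, $\xi_A=0$, and $\xi_b=\pm\mathbf 1$ with equal probabilities.*

**Proof** Choose a rational $\eta\in(0,1)$ so small that

$$\kappa^2(1+\eta)^2(1/\theta+2\eta)<1-\eta^2\kappa^2. \tag{3.4}$$

Take $\mathcal L\subset\mathbb R^N$ from Lemma 3. Repeating all coordinates equally often preserves both cases, so we may assume $N\ge1/\eta$. Put

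$$f=\lceil N/(\theta-1)\rceil,\qquad m=N+f,\qquad\mathcal L'=\mathcal L\oplus\mathbb R^f,$$

and let $n\ge1$ be the codimension of $\mathcal L'$. Then

$$\frac m{m-n}\le\frac mf\le\theta,\qquad \eta N+f\le\frac N{\theta-1}+2\eta N\le\Big(\frac1\theta+2\eta\Big)m. \tag{3.5}$$

Let $B$ be an integer matrix whose columns form a basis of the orthogonal complement of $\mathcal L'$. Set $A=LB$ with an integer $L\ge m/(\eta\,\sigma_{\min}(B))$. Since $\det(B^TB)\ge1$, we have $\sigma_{\min}(B)\ge\|B\|_F^{1-n}$, so polynomially many bits suffice for $L$. For the stated errors, $G$ is block diagonal with blocks $A^TA$ and $m$.

In case 1 of Lemma 3, $\mathcal L'$ contains a sign vector $y$. Then $[0,y]$ is an equivalent scenario and $r^*\le1$.

In case 2, suppose that $[U,y]$ is an equivalent scenario with all row norms at most $\kappa$. Then $\|y\|^2=m$ and $LB^Ty=-U^Ty$, so $\|B^Ty\|\le\kappa m/L$. The orthogonal projection $y'$ of $y$ onto $\mathcal L'$ therefore satisfies $\|y-y'\|\le\eta\kappa$. Consequently,

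$$m(1-\eta^2\kappa^2)\le\|y'\|^2\le(\eta N+f)\|y'\|_\infty^2\le(\eta N+f)\kappa^2(1+\eta)^2.$$

Together with (3.5), this contradicts (3.4). ∎

**Remark.** The count of active constraints in Proposition 1 extends a standard fact of linear programming: a vertex of a section of the $m$-cube by a subspace of codimension $n$ has at least $m-n$ coordinates at their bounds. Problem (3.1) has $(n+1)(n+2)/2$ quadratic equations, yet only $n$ rows are lost. Theorem 3 shows that, unless P = NP, no polynomial algorithm improves the resulting factor $\sqrt\theta$ by a constant.

## 4 DRLS with a Kantorovich Distance between Observations

In [11] the Kantorovich distance compares distributions of the entire error matrix. Here we apply it to single observations $c_i=(a_i,b_i)\in\mathbb R^{n+1}$, with the Euclidean norm. Let

$$P^*=\sum_{i=1}^mp_i\delta_{c_i},\qquad m>n,$$

be a probability measure with distinct atoms and positive weights. Let $d_q(P^*,Q)$ be the minimum of $(\mathbb E\|y-c\|^q)^{1/q}$ over all couplings of $c\sim P^*$ and $y\sim Q$. For $q=\infty$, such expressions denote essential suprema.

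A coupling may split each atom into many points. We ask for a map that moves each $c_i$ to one point $y_i$ and satisfies

$$\sum_{i=1}^mp_iy_iy_i^T=\mathbb E_Q[yy^T]. \tag{4.1}$$

The moved data then have the same least squares objective as $Q$ at every $x$.

**Theorem 4** *Let $\alpha$ be the sum of the $n$ largest weights $p_i$, and let $2\le q\le\infty$. For every $Q$ with $d_q(P^*,Q)<\infty$, there are points satisfying (4.1) and*

$$\Big(\sum_{i=1}^mp_i\|y_i-c_i\|^q\Big)^{1/q}\le\Big(\frac1{1-\alpha}\Big)^{1/2-1/q}d_q(P^*,Q). \tag{4.2}$$

*For each weight vector, no smaller constant is valid for all atoms and all $Q$. For $1\le q<2$, no finite constant is valid.*

**Proof** Take an optimal coupling, and let $\tilde y_i$ have the conditional distribution of $y$ given $c=c_i$, independently for different $i$. Let $C$ and $\Xi$ have rows $\sqrt{p_i}\,c_i^T$ and $\sqrt{p_i}\,(\tilde y_i-c_i)^T$. Then $G=\mathbb E_Q[yy^T]$. Put $k=q/2$ and define the budget sets

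$$D_a:=\Big\{(p_iu_i)_{i=1}^m:\ u\ge0,\ \Big(\sum_ip_iu_i^k\Big)^{1/k}\le a\Big\}.$$

By Jensen's inequality, $\mathbb E[t(\Xi)]\in D_a$ for $a=d_q(P^*,Q)^2$.

We verify condition (c) of Theorem 1. Let $(p_iu_i)\in D_a$ and $|J|=n$, and put $\beta=(1-\sum_{j\in J}p_j)^{-1}\le(1-\alpha)^{-1}$. Set $u'_i=0$ on $J$ and

$$u_i'=u_i+\beta\sum_{j\in J}p_ju_j\qquad(i\notin J).$$

Then $(p_iu_i')$ is a transfer of $(p_iu_i)$ out of $J$. The coefficients on the right sum to $\beta$. For finite $k$, convexity gives

$$(u_i')^k\le\beta^{k-1}\Big(u_i^k+\beta\sum_{j\in J}p_ju_j^k\Big).$$

Multiplying by $p_i$ and summing over $i\notin J$ yields $\sum_ip_i(u_i')^k\le\beta^{k-1}\sum_ip_iu_i^k$. For $k=\infty$ we have $\max_i u_i'\le\beta\max_i u_i$. Thus (c) holds for $D=D_a$ and $D'=(1-\alpha)^{1/k-1}D_a$. With $X$ from Theorem 1(b), the points $y_i=c_i+X_i^T/\sqrt{p_i}$ satisfy (4.1) and (4.2).

For sharpness, let $p_1,\dots,p_n$ be the largest weights. For $L>m$, take $c_i=Le_i$ for $i\le n$ and $c_i=ie_1$ for $i>n$. Let $Q$ be the distribution of $c+\varepsilon e_{n+1}$ with an independent uniform sign $\varepsilon$, so that $d_q(P^*,Q)\le1$.

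Suppose that (4.2) holds with a constant $\kappa$, and let $g_i$ be the last coordinate of $y_i$. The differences $y_i-c_i$ are bounded independently of $L$. For $j\le n$, entry $(j,n+1)$ of (4.1) therefore gives $p_jLg_j=O(1)$. The last diagonal entry gives $\sum_ip_ig_i^2=1$. As $L\to\infty$, Hölder's inequality yields

$$1-o(1)=\sum_{i>n}p_ig_i^2\le(1-\alpha)^{1-2/q}\kappa^2.$$

Hence $\kappa\ge(1-\alpha)^{1/q-1/2}$.

For $q<2$, fix the same atoms, and obtain $Q$ by adding $\delta^{-1/2}e_{n+1}$ with probability $\delta$. Then $d_q(P^*,Q)\le\delta^{1/q-1/2}\to0$ as $\delta\to0$. However, (4.1) still requires $\sum_ip_ig_i^2=1$. Some $|g_i|$ is thus at least one, so the left side of (4.2) is at least $(\min_ip_i)^{1/q}$. ∎

**Remark.** For equal weights the constant is $(m/(m-n))^{1/2-1/q}$. At $q=2$ it equals one, as the Bures geometry [2, 13] also shows. In comparison with [6, 16], Theorem 4 is restricted to quadratic forms, but it applies to every $Q$, splits no atom, and preserves all these forms at once. If one coordinate equals one under both $P^*$ and $Q$, the inequality $X^TX\preceq W$ keeps it fixed. The map then reproduces the mean and the covariance of $Q$ exactly.

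## 5 Concluding Remarks

We have determined when DRLS problems with convex monotone bounds on the squared row norms can be written as RLS problems. The condition is that the squared errors of any $n$ equations can be moved to the others. For a common row bound, the factor $\sqrt{m/(m-n)}$ is the exact worst-case enlargement. It is also the approximation threshold in the sense of Theorems 2 and 3. For Kantorovich distances of order $q\ge2$, the sharp constant depends only on $q$ and on the mass of the $n$ heaviest atoms.

Two questions remain open. Our proof for general budget sets uses a fixed point theorem, and we have given a conic formulation only for separate row bounds. Also, bounds on the individual entries of the error are not of the form (1.5), and we do not know the corresponding sharp constant.

## 6 Appendix

We state here the three published theorems used in the proofs. The first is the existence theorem of linear-quadratic control, in the special case of an invertible input matrix, for which controllability is automatic.

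**Theorem 5 (see Lancaster and Rodman [10])** *Let $H,B,V$ be real square matrices of the same order, with $B$ invertible and $V$ symmetric positive semidefinite. Then*

$$H^T\Pi+\Pi H-\Pi BB^T\Pi+V=0$$

*has a real symmetric positive semidefinite solution $\Pi$.*

**Theorem 6 (Kakutani [9])** *Let $\Sigma\subset\mathbb R^m$ be nonempty, compact and convex. Suppose that $\Gamma$ assigns a nonempty convex subset of $\Sigma$ to each point of $\Sigma$ and has a closed graph. Then $w\in\Gamma(w)$ for some $w\in\Sigma$.*

A label cover instance consists of a regular graph and, for each edge $e$ and each endpoint $v$ of $e$, a map $\pi_{e,v}:\{1,\dots,\ell\}\to\{1,\dots,\ell'\}$. A labeling $(i_v)$ satisfies the edge $e=uv$ if $\pi_{e,u}(i_u)=\pi_{e,v}(i_v)$. The instance is *$\mu$-smooth* if, for every vertex $v$ and all labels $i\ne j$, the equality $\pi_{e,v}(i)=\pi_{e,v}(j)$ holds for at most a fraction $\mu$ of the edges at $v$.

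**Theorem 7 (Guruswami et al. [8]; see also [3])** *For all $\zeta,\mu\in(0,1)$ there are constants $\ell,\ell'$ such that the following problem is NP-hard. Given a $\mu$-smooth label cover instance, distinguish the case in which some labeling satisfies all edges from the case in which every labeling satisfies at most a fraction $\zeta$ of the edges.*
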